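# With Clause Reuse, Space-Bounded Lifted Resolution Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A query-driven learner searches for a proof and its missing premises together, so its reach depends on which proofs it can search. Ge and Juba (2026) give such a learner for function-free universal clauses, with a completeness guarantee for lifted resolution proofs that are space-bounded and treelike. We show that the treelike restriction cannot be dropped, even when memory holds only two clauses.

Entailment in this logic is decidable. Yet once clauses may be reused, for every fixed $S\ge2$ no algorithm distinguishes knowledge bases refutable in space 2 from unsatisfiable ones that need space greater than $S$. This holds with predicates of arity at most three and at most four variables per axiom. We also obtain a non-computable trade-off between length and space. Some knowledge bases have refutations in space 2, and polynomial-length refutations in space $6S+4$, but no computable function bounds the length of their shortest refutations in space $S$.

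Consequently, no learner with a computable time bound is complete for space 2 while returning proofs of constant space. If it may return proofs of any space, a quasipolynomial learner that reads its data through clause tests would yield quasipolynomial circuits for factoring Blum integers.

## 1 Introduction

An agent with incomplete knowledge can try to justify a query by learning only the premises that a proof needs (Juba 2019). Ge and Juba (2026) bring this approach to universally quantified clauses. Their algorithm targets lifted resolution proofs that keep at most $s$ clauses in memory, and they state sample and time bounds of the form $N^{O(s)}$, where $N$ counts atoms. These proofs must also be *treelike*: each derived clause is used once.

At the ground level, efficient deduction does not need this second restriction. If ground clauses of bounded width have any refutation in space $s$, they have one of width $s+O(1)$, which can be found in time $N^{O(s)}$ (Atserias and Dalmau 2008). At the lifted level the restriction is a real loss, because the purpose of a universal lemma is to be applied to many objects. We therefore ask: *can the completeness guarantee be extended to space-bounded lifted proofs that reuse clauses?*

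One would expect the answer to be a matter of running time. The logic has no function symbols, so every entailment has a finite ground proof over the names in the input. However, grounding does not preserve space. A small-space proof may have to introduce new variables, and we show that there is no computable bound on how many.

**Our contribution.** The extension fails at $s=2$, where treelike reasoning is just unit propagation.

- For each fixed $S\ge2$, it is undecidable whether an unsatisfiable function-free knowledge base has a lifted refutation in space 2 or needs space greater than $S$. With unrestricted arity, no algorithm approximates the minimum space of a knowledge base $\mathcal K$ within a factor $|\mathcal K|^{1/2-\gamma}$, for any fixed $\gamma>0$ (Corollary 1).

- For each fixed $S\ge2$, reducing the allowed space from $6S+4$ to $S$ can raise the length of the shortest refutation from polynomial to beyond every computable bound, although a refutation in space 2 exists (Corollary 2).

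- A learner that is complete for space 2 and returns constant-space proofs has no computable time bound, even when no violation of a learnable clause is concealed (Theorem 2).

- Over one fixed knowledge base, space 2 polynomially simulates Extended Frege (Theorem 3). So a learner that uses clause tests and may return proofs of any space is still not quasipolynomial, unless Blum integers can be factored by quasipolynomial circuits (Corollary 3).

Only the last consequence uses a complexity assumption. The learning bounds concern computation and output length. We prove no lower bound on the number of examples.

## 2 Logical Setting

**Syntax.** We use the language of Ge and Juba (2026). A term is a variable or a *name* from $\mathbb N$, and there are no function symbols and no equality. A *clause* is a finite set of literals, read as their universally quantified disjunction. It is a *tautology* if it contains an atom and its negation. A *knowledge base* $\mathcal K$ is a finite set of clauses, called axioms, and $|\mathcal K|$ counts its symbol occurrences. We write Horn clauses as $X\leftarrow Y_1,\dots,Y_k$, with $\bot$ for a missing head.

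**Semantics.** A model assigns a truth value to each ground atom, and variables range over all names. Satisfiability is decidable, since it suffices to ground $\mathcal K$ over its own names, or over one name if it has none.

### 2.1 Resolution with Reuse

**Definition 1 (Lifted Proof).** A *proof* of $\varphi$ from $\mathcal K$, of *length* $T$, is a sequence of clauses $C_1,\dots,C_T=\varphi$. Each step $t$ is justified in one of three ways, where $i,i'<t$ and $\sigma,\sigma'$ are substitutions:

- *Axiom:* $C_t\in\mathcal K$.
- *Weakening:* $C_i\sigma\subseteq C_t$.
- *Cut:* $C_i\sigma\subseteq C_t\cup\{X\}$ and $C_{i'}\sigma'\subseteq C_t\cup\{\neg X\}$ for an atom $X$.

A *refutation* is a proof of the empty clause. A proof is *treelike* if no line serves as a premise twice.

Ordinary first-order resolution, with unification and factoring, is a special case of these rules.

**Definition 2 (Space).** Line $i$ is *live at step $t$* if $i<t$ and it is a premise of some step $t'\ge t$. The *space* of a proof is the largest number of lines live at one step.

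Thus a conclusion may overwrite a premise, and unit propagation has space 2, as in Ge and Juba's convention. Space counts clauses, regardless of their size.

Our space-2 proofs hold one working clause and repeatedly cut it against an axiom. They reuse a clause only in the following way.

**Lemma 1 (Splitting).** *Suppose $X\sigma_1\vee\dots\vee X\sigma_q$ is an instance of an axiom. From $D\vee\neg X$ one can derive $D\sigma_1\vee\dots\vee D\sigma_q$ in space 2 and $q+1$ steps.*

*Proof.* Write the axiom. For $a=1,\dots,q$, cut the latest line against $D\vee\neg X$ under $\sigma_a$, obtaining
$$D\sigma_1\vee\dots\vee D\sigma_a\vee X\sigma_{a+1}\vee\dots\vee X\sigma_q.$$
Only the latest line and $D\vee\neg X$ are live. ∎

## 3 Tilings and Fingerprints

We reduce from a standard tiling form of the halting problem.

**Definition 3 (Tiling System).** A *tiling system* consists of:

- a finite set $\Lambda$ of tiles, with subsets $F_1,F_2,F_3$;
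- a prime $p$ and left and right colours $\ell,r:\Lambda\to\mathbb F_p\setminus\{0\}$;
- a relation $\theta\to\theta'$ from $\Lambda$ to $\Lambda\cup\{\#\}$.

A *column* of height $h\ge1$ is a sequence $\theta_1\to\dots\to\theta_h\to\#$. A *solution* is a list of $n\ge2$ columns in which the word of right colours of each column equals the word of left colours of the next. The first column must start in $F_1$, the last in $F_3$, and all others in $F_2$.

**Observation 1.** *From a Turing machine $\mathsf M$ one can compute a tiling system that has a solution if and only if $\mathsf M$ halts on the blank tape. If it has a solution of height $h$, then $\mathsf M$ visits at most $h$ cells.*

*Proof.* Take $\mathsf M$ deterministic with a one-way infinite tape. Write configurations as words padded with blanks to a common length. Finite automata reading two words in parallel can check each of these properties: the second word is the initial configuration; the second is the successor of the first; the first is halting.

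Let the tiles be the transitions of these three automata, coloured by the two letters they read. Put $\theta\to\theta'$ when $\theta'$ starts where $\theta$ ends, and $\theta\to\#$ when $\theta$ ends in an accepting state. Let $F_i$ contain the transitions leaving the initial state of the $i$th automaton. Columns are then accepting runs, and solutions spell out halting computations. ∎

An atom cannot store an arbitrarily long word of colours. Our knowledge base stores a *fingerprint* instead. Given values $a_1,\dots,a_h\in[q]=\{1,\dots,q\}$, the fingerprint of the word $x_1\cdots x_h$ is $\sum_i x_ie_{a_i}\in\mathbb F_p^q$, where $e_a$ is the $a$th unit vector.

**Definition 4 (The Knowledge Base).** Fix a tiling system and $S\ge2$, and put $q=6S+2$. The knowledge base $\mathcal K$ has the following axioms, for all $j,a\in[q]$ and $\theta\in\Lambda$:

$$
\begin{array}{lll}
\text{Choice}_j: & P_j(1)\vee\dots\vee P_j(q)\\[3pt]
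\text{Ask}_j: & A_{j,\theta}(\vec u,\vec v)\leftarrow P_j(z),\ B_\theta(z,\vec u,\vec v)\\[3pt]
\text{Step}_a: & B_\theta(a,\vec u,\vec v)\leftarrow A_{a,\theta'}(\vec u',\vec v'),\\
& \qquad \mathrm{Add}(\vec u',\ell(\theta)e_a,\vec u),\ \mathrm{Add}(\vec v',r(\theta)e_a,\vec v) & (\theta\to\theta')\\[3pt]
\text{Link}: & \bot\leftarrow A_{1,\theta}(\vec u,\vec v),\ Z(\vec v) & (\theta\in F_1)\\
& Z(\vec u)\leftarrow A_{1,\theta}(\vec u,\vec v),\ Z(\vec v) & (\theta\in F_2)\\
& Z(\vec u)\leftarrow A_{1,\theta}(\vec u,\vec v) & (\theta\in F_3)\\[3pt]
\text{Facts}: & A_{j,\#}(\vec0,\vec0),\ \text{ and the table } \mathrm{Add}(b,c,b+c).
\end{array}
$$

Here $z$ is a variable, whereas $a$ is a name. Vectors can be written in either of two ways, and every argument below applies to both.

- In the *flat* encoding, each vector is one name. Predicates have arity at most three, and axioms have at most four variables.
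- In the *compact* encoding, a vector is a $q$-tuple of terms. The table is that of $\mathbb F_p$, and $\mathrm{Add}$ on vectors abbreviates $q$ atoms. Then $|\mathcal K|=O(q^2|\Lambda|^2+p^2)$.

Fingerprints can collide, so $\mathcal K$ may be unsatisfiable even when there is no solution.

**Example 1.** Let $p=5$ and $F_2=\emptyset$. Let the right words of first columns be $1^*21^*31^*$, and the left words of last columns be $1^*31^*21^*$. There is no solution.

In any model of the Choice axioms, start from $a_0=1$ and pick $a_{i+1}$ with $P_{a_i}(a_{i+1})$. Then $a_i=a_k$ for some $1\le i<k$. Put $2,3$ at positions $i,k$ of one word of length $k$, and $3,2$ at those positions of the other. The fingerprints agree, so the Horn axioms derive $\bot$.

This contradiction relies on a fixed choice for each $j$. We will see that a proof with little space can be given a new answer each time it returns to a Choice axiom, in a way that prevents such collisions.

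## 4 Small Space and Undecidability

### 4.1 Refuting in Space Two

**Proposition 1.** *If the tiling system has a solution, then $\mathcal K$ has a refutation in space 2.*

*Proof.* Let the solution have $n$ columns of height $h$. Write $\theta_{c,k}$ for the $k$th tile of column $c$, with $\theta_{c,h+1}=\#$. For $0\le i\le h$ and $\alpha=a_1\cdots a_i\in[q]^i$, with $a_0=1$, let $Q_\alpha$ be the clause that negates all of the atoms

$$
\begin{aligned}
&A_{a_i,\theta_{c,i+1}}(\vec u_{c,i},\vec v_{c,i}) && (c\in[n]),\\
&\mathrm{Add}(\vec u_{c,k},\ \ell(\theta_{c,k})e_{a_k},\ \vec u_{c,k-1}) && (c\in[n],\ k\in[i]),\\
&\mathrm{Add}(\vec v_{c,k},\ r(\theta_{c,k})e_{a_k},\ \vec v_{c,k-1}) && (c\in[n],\ k\in[i]).
\end{aligned}
$$

The variables are distinct, except that $\vec v_{c,0}=\vec u_{c+1,0}$. For the empty word $\alpha$, we obtain $Q_\alpha$ in space 2 by cutting together $n$ Link axioms. It therefore suffices to prove the following claim by downward induction on $i$: if $W$ shares no variable with $Q_\alpha$, then $W$ can be derived from $W\vee Q_\alpha$ in space 2.

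Suppose $i=h$. Substitute
$$\vec u_{c,k}=\sum_{k'>k}\ell(\theta_{c,k'})e_{a_{k'}},\qquad \vec v_{c,k}=\sum_{k'>k}r(\theta_{c,k'})e_{a_{k'}}.$$
Adjacent colours match, so this respects $\vec v_{c,0}=\vec u_{c+1,0}$. Every atom of $Q_\alpha$ becomes a fact of $\mathcal K$, and we cut these atoms away one at a time.

Suppose $i<h$. Cut each of the $n$ atoms $A_{a_i,\theta_{c,i+1}}$ against its Ask axiom, using the same fresh variable $z$ each time. This introduces the single literal $\neg P_{a_i}(z)$ and $n$ negated $B$-atoms.

Now apply Lemma 1 with $\text{Choice}_{a_i}$. The substitution $\sigma_a$ sends $z$ to $a$, fixes the variables of $W$, and renames all others to fresh variables that depend on $a$. In the $a$th copy, cut each $B$-atom against the $\text{Step}_a$ axiom for $\theta_{c,i+1}\to\theta_{c,i+2}$. The result is
$$W\vee Q_{\alpha1}\vee\dots\vee Q_{\alpha q},$$
whose parts have disjoint variables. Apply the induction hypothesis $q$ times. ∎

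### 4.2 Extracting a Solution

The main work is the converse, which must cover arbitrary clauses and arbitrary patterns of reuse.

**Proposition 2.** *If $\mathcal K$ has a refutation of length $T$ and space at most $S$, then the tiling system has a solution of height at most $T$.*

Fix such a refutation $C_1,\dots,C_T$. At each step $t$ that writes a Choice axiom, say $\text{Choice}_{j_t}$, we will select one disjunct $P_{j_t}(a_t)$. Any such selection turns the refutation into a Horn derivation. We will make the selection so that this derivation contains a solution.

**Definition 5 (Derivation Tree).** For an axiom step $t$, let $H_t$ be the fact $P_{j_t}(a_t)$ if $C_t$ is a Choice axiom, and let $H_t=C_t$ otherwise. A *derivation tree* is a finite rooted tree in which each node has a *stamp* $t$ and is labelled by an instance of $H_t$. Each body atom of a node is either *open*, or *closed* by one child having that atom as its head. The *clause of the tree* consists of the head of the root, if any, and the negations of the open atoms.

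We name nodes after their axioms, and call a node labelled $P_{j_t}(a_t)$ a *draw*. An *instance* of a tree applies one substitution to all labels and keeps the stamps.

We define a tree $\Delta_t$ whose clause is contained in $C_t$, in the notation of Definition 1.

- For an axiom step, $\Delta_t$ is one node with label $H_t$ and stamp $t$.
- For a weakening, $\Delta_t=\Delta_i\sigma$.
- For a cut in which $X$ is not the head of $\Delta_i\sigma$, again $\Delta_t=\Delta_i\sigma$.
- For any other cut, $\Delta_t$ is $\Delta_{i'}\sigma'$ with a copy of $\Delta_i\sigma$ attached at every open occurrence of $X$.

In each case the containment follows from the inclusions that justify the step. So $\Delta=\Delta_T$ has no head and no open atom. We make it ground by substituting a name for any remaining variable. A *live tree at step $t$* is a tree $\Delta_i$ whose line $i$ is live at $t$. There are at most $S$ of them.

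**Lemma 2 (Pieces).** *For each $t\le T$, the nodes of $\Delta$ with stamp less than $t$ can be partitioned into connected sets, called the pieces at $t$, each of which is an instance of a live tree at $t$.*

*Proof.* We show this for every $\Delta_{t'}$ with $t'\ge t$, by induction on $t'$. The tree of an axiom step has no such node. Any other tree is assembled from disjoint instances of the trees of its premises. A premise $i<t$ is live at $t$, and a premise $i\ge t$ is covered by induction. ∎

**Time vectors.** The Link nodes of a derivation tree, if there are any, form a path starting at the root. We call the subtree below the $A$-atom of a Link node a *strand*. It is empty if that atom is open. A tree without Link nodes counts as a single strand.

Let $\delta_1,\dots,\delta_T$ be the unit vectors of $\mathbb F_p^T$. For a strand, put
$$L=\sum\ell(\theta)\,\delta_\tau,\qquad R=\sum r(\theta)\,\delta_\tau.$$
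The sums range over its Ask nodes whose $P$-atom is closed. Here $\theta$ is the tile of the node and $\tau$ is the stamp of the closing draw. These vectors index colours by the time of a draw, whereas fingerprints index them by its value.

If a tree has strands $1,\dots,n$, counted from the root, its *inner vectors* are $R_c-L_{c+1}$ for $c<n$. Its *outer vectors* are $L_1$ and $R_n$. As an exception, a tree that is a single draw with stamp $\tau$ has the outer vector $\delta_\tau$. All these vectors are unchanged by taking instances.

**Definition 6 (Critical Steps).** Let $\operatorname{lead}(x)$ be the first nonzero coordinate of $x\in\mathbb F_p^T$, with $\operatorname{lead}(0)=\infty$. At a step $t$, let $V$ be the span of the outer vectors of all live trees. For a vector $x$ and a live tree $\Gamma$, put
$$\mu(x)=\max_{v\in V}\operatorname{lead}(x+v),\qquad \mu(\Gamma)=\min\{\mu(x): x\text{ is an inner vector of }\Gamma\},$$
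where $\min\emptyset=\infty$. The *critical steps at $t$* are the finite values of $\operatorname{lead}(v)$ for $v\in V$, and of $\mu(\Gamma)$ for live $\Gamma$.

Every critical step is an earlier Choice step. Vectors with distinct finite leads are linearly independent, and $\dim V\le2S$. Hence there are at most $3S$ critical steps.

**Selecting the disjuncts.** The *indices* of a draw $P_j(a)$ are $j$ and $a$. An $\text{Ask}_j$ node has index $j$, a $\text{Step}_a$ node has index $a$, and other nodes have none.

A live tree *guesses* $(j,a)$ at step $t$ if both of the following hold:

- it contains an $\text{Ask}_j$ node whose $P$-atom is open and whose $B$-atom is closed by a $\text{Step}_a$ node;
- no live tree at $t$ is the single draw $P_j(a)$.

At a Choice step $t$ we select $a_t\in[q]$ so that:

1. $a_t$ differs from $j_t$ and from the indices of the roots of all live trees;
2. $a_t\ne a$ whenever $(j,a)$ is the lexicographically least guess of some live tree;
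3. $a_t\ne a_\tau$ for every critical step $\tau$ at $t$.

These rules involve only trees $\Delta_i$ with $i<t$. They exclude at most $(2S+1)+S+3S<q$ values, so the selection is well defined.

The finished tree $\Delta$ has $n\ge2$ Link nodes. Each strand consists of a path of alternating Ask and Step nodes, ending in a fact $A_{j,\#}(\vec0,\vec0)$, with draws and Add facts attached. So each strand spells a column, and these columns start in $F_1,F_2,\dots,F_2,F_3$. It remains to show that their colours match.

**Lemma 3 (Order).** *Down each strand of $\Delta$, the stamps of the draws strictly increase.*

*Proof.* An Ask node of $\Delta$ has *type* $(j,a)$ if its children are a draw $P_j(a)$ and a $\text{Step}_a$ node. Call it *late* if the draw has a larger stamp than the Step node. We first show that no node is late.

Otherwise, take a late node of least type $(j,a)$, and let $t$ be the stamp of its draw, so that $a_t=a$. Its Step child lies in a piece at $t$, which is an instance of a live tree $\Gamma$. By rule 1, that child is not the root of the piece. So the piece contains the Ask node, but not its draw. Also by rule 1, no live tree is the draw $P_j(a)$. Thus $\Gamma$ guesses $(j,a)$.

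Let $(j',a')$ be the least guess of $\Gamma$, and consider a corresponding Ask node in the same piece. In $\Delta$, its $P$-atom is closed by a draw $P_{j'}(a')$ outside the piece. If that draw had stamp less than $t$, it would be a piece by itself, contrary to the definition of a guess. So this Ask node is late as well. By minimality $(j',a')=(j,a)$, and then $a_t=a$ violates rule 2.

Now take consecutive Ask nodes $\nu,\nu'$ of a strand, whose draws have stamps $t,t'$. Put $a=a_t$. The Step node between them, the node $\nu'$, and the draw of $\nu'$ all have $a$ as an index. In particular $j_{t'}=a\ne j_t$, so $t'\ne t$.

Suppose $t'<t$. Then the draw of $\nu'$ lies in a piece at $t$. Since $\nu$ is not late, the Step node between $\nu$ and $\nu'$ lies in no piece at $t$. The root of the piece is therefore $\nu'$ or its draw. Both have index $a$, which contradicts rule 1. ∎

**Lemma 4 (Agreement).** *In $\Delta$, we have $R_c=L_{c+1}$ for every $c<n$.*

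*Proof.* Put $d_c=R_c-L_{c+1}$. Following the Add facts up a strand shows that the two arguments of its top $A$-atom are the images of $L$ and $R$ under the linear map $\delta_\tau\mapsto e_{a_\tau}$. The $Z$-atoms equate the right argument of each strand with the left argument of the next. Hence
$$\sum_{\tau:\,a_\tau=a}d_c[\tau]=0\qquad\text{for all }c<n\text{ and }a\in[q].\tag{1}$$

Suppose some $d_c$ is nonzero, and let $\tau^*=\min_c\operatorname{lead}(d_c)$. By (1) there is a Choice step $t>\tau^*$ with $a_t=a_{\tau^*}$. We show that $\tau^*$ is critical at $t$, which contradicts rule 3. From now on, $V$, $\mu$ and the pieces refer to step $t$.

Let $d_c'$ be $d_c$ with all coordinates from $t$ onward set to zero. We claim that
$$
d'_c\in\begin{cases}x_c+V&\text{if Link nodes $c$ and $c+1$ lie in one piece,}\\ V&\text{otherwise,}\end{cases}\tag{2}
$$
where $x_c$ is the inner vector of that piece between those two nodes.

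To see this, consider a term of $R_c$ whose draw has stamp less than $t$. If the draw is not in the same piece as its Ask node, then it is a piece by itself, and the term is a multiple of an outer vector. Group the remaining terms by piece. A piece without Link nodes lies within one strand and contributes its outer vector $R$. By connectedness, the only other piece that can contribute is one containing Link node $c$. It contributes the vector $R$ of its own strand at that node, which is an outer vector unless the piece also contains Link node $c+1$.

The same argument applies to $L_{c+1}$. There, a piece containing Link node $c+1$ contributes an outer vector unless it also contains Link node $c$. Subtracting gives (2).

If $\tau^*=\operatorname{lead}(v)$ for some $v\in V$, then $\tau^*$ is critical and we are done. Otherwise choose $c$ with $\operatorname{lead}(d_c')=\tau^*$. Then $d_c'\notin V$, so Link nodes $c$ and $c+1$ lie in one piece, an instance of a live tree $\Gamma$. No $v\in V$ has lead $\tau^*$, so $\operatorname{lead}(d'_c+v)\le\tau^*$ for all $v\in V$. Therefore $\mu(x_c)=\tau^*$.

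Every inner vector of $\Gamma$ equals $x_b$ for some adjacent Link nodes $b,b+1$ of this piece. By (2), it satisfies $\mu(x_b)\ge\operatorname{lead}(d_b')\ge\tau^*$. Hence $\mu(\Gamma)=\tau^*$, and $\tau^*$ is critical. ∎

*Proof of Proposition 2.* Colours are nonzero. By Lemma 3, the nonzero entries of $R_c$, read in order, spell the right word of column $c$. Likewise those of $L_{c+1}$ spell the left word of column $c+1$. By Lemma 4 these words are equal, so the columns form a solution. Its height is at most $T$, since the vectors have $T$ coordinates. ∎

### 4.3 Main Theorem

**Theorem 1.** *From a Turing machine $\mathsf M$ and an integer $S\ge2$, one can compute a function-free knowledge base $\mathcal K$ with these properties.*

1. **(Space two)** *If $\mathsf M$ halts on the blank tape, then $\mathcal K$ has a refutation in space 2.*
2. **(Space $S$)** *If $\mathcal K$ has a refutation of length $T$ in space at most $S$, then $\mathsf M$ halts and visits at most $T$ cells.*
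3. **(More space)** *If $\mathcal K$ is unsatisfiable, it has a treelike refutation of length $|\mathcal K|^{O(S)}$ in space at most $6S+4$.*

*One may also require either arity at most three and at most four variables per axiom, or $|\mathcal K|\le c_{\mathsf M}S^2$ with $c_{\mathsf M}$ computable from $\mathsf M$.*

*Proof.* Apply Definition 4 to the system of Observation 1, in the flat or the compact encoding. Parts 1 and 2 follow from Propositions 1 and 2.

For part 3 we build a decision tree over ground atoms in which every leaf falsifies an instance of an axiom. Labelling each node with the clause that negates its path gives a treelike refutation. Its space is at most the Strahler number of the tree, where leaves count 1: at each node, derive the child with the larger number first.

For $j=1,\dots,q$ in turn, query $P_j(1),P_j(2),\dots$ until one is true. If none is, $\text{Choice}_j$ is falsified. Each of these $q$ rounds raises the Strahler number by at most one.

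On each of the $q^q$ surviving branches, the true atoms imply all Choice axioms. Together with the Horn axioms they are therefore unsatisfiable. Query the atoms derived by ground forward chaining, in order. A false answer falsifies an axiom instance, and so does the branch on which all answers are true. This subtree has Strahler number at most 2. Its size is linear in the number of ground atoms over the names of $\mathcal K$, which is $|\mathcal K|^{O(q)}$. The total space is at most $q+2=6S+4$. ∎

**Corollary 1 (Undecidability).** *For every fixed $S\ge2$, no algorithm distinguishes knowledge bases refutable in space 2 from unsatisfiable knowledge bases not refutable in space $S$. This holds for arity at most three and at most four variables per axiom. With unrestricted arity and any fixed $\gamma>0$, no algorithm approximates the minimum space of unsatisfiable knowledge bases $\mathcal K$ within a factor $|\mathcal K|^{1/2-\gamma}$.*

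*Proof.* Given $\mathsf M$, build $\mathcal K$ and decide whether it is satisfiable. If it is, $\mathsf M$ does not halt. If it is not, the supposed algorithm decides halting by parts 1 and 2. For the last statement, use the compact encoding and take $S$ so large that $2(c_{\mathsf M}S^2)^{1/2-\gamma}\le S$. ∎

**Corollary 2 (Trade-off).** *Fix $S\ge2$ and a computable function $f$ from knowledge bases to $\mathbb N$. Infinitely many $\mathcal K$, of arity at most three and with at most four variables per axiom, satisfy the following.*

- *$\mathcal K$ has a refutation in space 2.*
- *$\mathcal K$ has a treelike refutation of length $|\mathcal K|^{O(S)}$ in space at most $6S+4$.*
- *Every refutation of $\mathcal K$ in space at most $S$ has more than $f(\mathcal K)$ lines, and contains a line with more than $f(\mathcal K)$ variables.*

*Proof.* It is decidable whether $\mathcal K$ has a refutation in space at most $S$ with at most $v$ variables per line. Indeed, we may replace names foreign to $\mathcal K$ by $0$, delete literals with foreign predicates, and rename the variables of each line into $x_1,\dots,x_v$. This leaves a reachability problem among finitely many memory states.

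Given $\mathsf M$ and its knowledge base $\mathcal K$, run this test with $v=f(\mathcal K)$. Also test whether $\mathsf M$ halts within $f(\mathcal K)$ cells. If either test succeeds, $\mathsf M$ halts. If both fail and $\mathsf M$ halts, then $\mathcal K$ has all three properties by Theorem 1. Were there only finitely many such $\mathcal K$, a finite table of them would complete a decision procedure for halting. ∎

## 5 Limits of Query-Driven Learning

A learner has data as well as axioms, so we must check that learned premises cannot bypass these bounds.

### 5.1 Observation Model

Models are drawn from a distribution $\mathcal P$, and a mask reveals finitely many atoms of each. A formula is *$(1-\varepsilon)$-valid* if it holds with probability at least $1-\varepsilon$, and *perfectly valid* if it holds with probability 1. An example *witnesses* a clause false if it reveals a falsified ground instance.

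Bounded concealment (Michael 2010; Ge and Juba 2026) requires that a false formula be witnessed false with probability at least $\eta$. We grant the best value, $\eta=1$.

**Definition 7 (Complete Learner).** A learner receives $\mathcal K$, $\varphi$ and $\varepsilon$, and announces a bound $w$ computed from them. A clause is *learnable* if it has at most $w$ variables and uses only predicates and names from $\mathcal K$ and $\varphi$. The learner reads independent examples through *clause tests*, which ask whether a given example witnesses a given learnable clause false. It is promised that $\eta=1$ for all conjunctions of learnable clauses.

The learner is *complete for space 2* if the following holds whenever $\varphi$ has a space-2 proof from $\mathcal K$ and perfectly valid learnable clauses. With probability at least $2/3$, it returns a proof of $\varphi$ from $\mathcal K$ and a set of learnable clauses whose conjunction is $(1-\varepsilon)$-valid.

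Ge and Juba's algorithm uses its data in this way, with $w$ the number of variables in the query. As in their guarantee, $\mathcal K$ need not be valid under $\mathcal P$. If it were, the query itself would be a valid premise.

**Lemma 5 (Uninformative Data).** *Let $g$ be the number of ground atoms over the predicates and names of $\mathcal K$ and $\varphi$. For every $w$, there are a distribution and a mask satisfying the promise, such that for $\varepsilon<2^{-g}$ every $(1-\varepsilon)$-valid learnable clause is a tautology. Clause tests can be simulated in polynomial time from $g$ random bits per example.*

*Proof.* Choose an assignment $\beta$ to these $g$ atoms uniformly at random. For each way of extending $\beta$ to $w$ further names, use a separate block of $w$ new names to realize it. Make all remaining atoms false. Reveal all atoms of the relevant predicates over the original names and the blocks.

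A learnable clause is false in this model exactly when it is not a tautology and $\beta$ falsifies all its ground literals. In that case some block witnesses it false. This gives both $\eta=1$ and the simulation. It also shows that a non-tautology is false with probability at least $2^{-g}$. ∎

Tautologies do not help to prove a non-tautology. A weakening of a tautology is a tautology. A cut with a tautological premise yields either a tautology or a weakening of its other premise. So all tautological lines can be deleted without increasing length or space.

### 5.2 Returning Proofs of Bounded Space

**Theorem 2.** *Fix $S\ge2$. No learner that is complete for space 2 and returns only proofs of space at most $S$ has running time bounded by a computable function of $(\mathcal K,\varphi,\varepsilon)$.*

*Proof.* Let $f(\mathcal K)$ be the supposed time bound for the empty query and $\varepsilon=2^{-g-1}$. Take $\mathcal K$ from Corollary 2 and the data of Lemma 5. The learner must write a refutation in space at most $S$ from $\mathcal K$ and tautologies. Every such refutation has more than $f(\mathcal K)$ lines. ∎

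### 5.3 Returning Arbitrary Proofs

A learner that may return proofs of any space escapes Theorem 2 by grounding. We now show that it is still unlikely to be efficient.

Fix a Frege system over the connective NAND, written $\mid$. Extended Frege adds the ability to abbreviate formulas by new variables (Cook and Reckhow 1979). Give each propositional formula $\psi$ its own first-order variable $x_\psi$. For a set $\Psi$ of formulas, let $E(\Psi)$ be the clause containing $\neg G(x_\alpha,x_\beta,x_{\alpha\mid\beta})$ for every subformula $\alpha\mid\beta$ of a member of $\Psi$.

The knowledge base $\mathcal K_0$ contains $G(x,y,0)\vee G(x,y,1)$. For each Frege rule with premises $\psi_1,\dots,\psi_k$ and conclusion $\psi_0$, including the axiom schemes ($k=0$), it also contains
$$\mathrm{Tr}(x_{\psi_0})\vee\neg\mathrm{Tr}(x_{\psi_1})\vee\dots\vee\neg\mathrm{Tr}(x_{\psi_k})\vee E(\{\psi_0,\dots,\psi_k\}).$$
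The query for a formula $F$ is $\varphi_F=\mathrm{Tr}(x_F)\vee E(\{F\})$.

**Theorem 3.** *The fixed knowledge base $\mathcal K_0$ has these properties.*

1. **(Soundness)** *If $\mathcal K_0\models\varphi_F$, then $F$ is true under every assignment.*
2. **(Simulation)** *If $F$ has an Extended Frege proof of size $n$, then $\varphi_F$ has a proof from $\mathcal K_0$ in space 2 with $n^{O(1)}$ symbols.*

*Proof.* **(1) Soundness.** Let $\mathrm{Tr}$ hold of the nonzero names. Let $G(a,b,c)$ hold when $\mathrm{Tr}(c)$ is the NAND of $\mathrm{Tr}(a)$ and $\mathrm{Tr}(b)$. This model satisfies $\mathcal K_0$, because the Frege rules are sound. Given an assignment that falsifies $F$, sending each $x_\psi$ to the value of $\psi$ falsifies $\varphi_F$.

**(2) Simulation.** Replace the abbreviation variables by their definitions. Each defining axiom becomes an instance of one fixed valid formula, which we prove by an instance of a fixed Frege proof. We obtain a Frege proof $\psi_1,\dots,\psi_k=F$ with $O(n)$ lines and $O(n)$ distinct subformulas. Put $E=E(\{\psi_1,\dots,\psi_k\})$ and
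$$D_i=\mathrm{Tr}(x_F)\vee E\vee\bigvee_{j<i}\neg\mathrm{Tr}(x_{\psi_j}).$$
The clause $D_k$ is a weakening of an axiom. For $i<k$, the clause $D_i$ follows from $D_{i+1}$ by a cut against the axiom for the rule that gave $\psi_i$. So we reach $D_1=\mathrm{Tr}(x_F)\vee E$ in space 2.

Now take a longest formula $\chi=\alpha\mid\beta$ that is not a subformula of $F$ and whose literal $\neg G(x_\alpha,x_\beta,x_\chi)$ remains. The variable $x_\chi$ occurs in no other literal. Lemma 1, with the substitutions $x_\chi\mapsto0$ and $x_\chi\mapsto1$, therefore removes this literal and leaves the rest unchanged. Repeating this yields $\varphi_F$. The proof has $O(n)$ lines, each with $O(n)$ literals. ∎

We combine this with a result of Bonet, Pitassi, and Raz (2000). There are polynomial-size formulas $\alpha_n(\vec x,\vec y)$ and $\beta_n(\vec x,\vec z)$ such that $\neg(\alpha_n\wedge\beta_n)$ has polynomial-size Frege proofs. Moreover, circuits separating $\{\vec x:\exists\vec y\,\alpha_n\}$ from $\{\vec x:\exists\vec z\,\beta_n\}$ yield, with polynomial overhead, circuits that factor $n$-bit Blum integers.

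**Corollary 3.** *Suppose a learner is complete for space 2 and may return proofs of any space. Suppose that, for $\mathcal K_0$ and $\varepsilon=2^{-11}$, its running time is quasipolynomial in the number of symbols of the smallest space-2 proof of the query. Then Blum integers can be factored by circuits of quasipolynomial size.*

*Proof.* Given $\vec a$, let $F=\neg\alpha_n(\vec a,\vec y)$. If $\beta_n(\vec a,\cdot)$ is satisfiable, substituting a witness gives a polynomial-size Frege proof of $F$. By Theorem 3, $\varphi_F$ then has a polynomial-size proof in space 2.

Run the learner on $\varphi_F$ for the corresponding quasipolynomial time, simulating the data of Lemma 5, where $g=10$. Accept if it returns a correct proof from $\mathcal K_0$ and tautologies. If $\beta_n(\vec a,\cdot)$ is satisfiable, we accept with probability at least $2/3$. If $\alpha_n(\vec a,\cdot)$ is satisfiable, we never accept, by soundness. Repeating the test and fixing the random bits gives the separating circuits. ∎

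## 6 Related Work

The closest work is that of Ge and Juba (2026), which builds on the propositional method of Juba (2019). We take the language, the space measure and the learning task from it. Our results concern proofs outside its treelike guarantee, and they do not depend on that guarantee.

**Space in propositional resolution.** Clause space is due to Esteban and Torán (2001) and Alekhnovich et al. (2002). Its treelike version is PSPACE-complete (Hertel and Urquhart 2007). Length–space trade-offs were proved by Ben-Sasson and Nordström (2011) and by Beame, Beck, and Impagliazzo (2016). In *supercritical* trade-offs, limiting one resource pushes another beyond its usual worst case (Razborov 2016; Berkholz and Nordström 2020; de Rezende et al. 2024). These bounds are necessarily computable, since a propositional formula admits finitely many memory states. Corollary 2 shows that the lifted system has no such ceiling.

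**Function-free resolution.** Satisfiability of function-free clauses is NEXPTIME-complete (Lewis 1980). Navarro and Voronkov (2008) showed that lifted refutations can be exponentially shorter than ground ones. We know of no earlier undecidability result for clause space in this logic. The elimination step in Theorem 3 adapts the classical simulation of extension by substitution (Cook and Reckhow 1979), and in particular the use of substitutions by constants (Buss 1995).

**Undecidable resource bounds.** Buss (1991) proved that provability with a given number of lines is undecidable for a first-order sequent calculus, where provability itself is undecidable. Boundedness of Datalog programs is also undecidable (Gaifman et al. 1993), but it quantifies over all databases. Our question concerns a single finite knowledge base that is known to be unsatisfiable.

**Games and finite-state verification.** Answering axiom downloads adversarially is the standard method for space lower bounds. The idea that a finite-state verifier can check an unbounded computation with the help of randomness comes from space-bounded interactive proofs (Condon and Lipton 1989). Muscholl, Schwentick, and Segoufin (2006) proved undecidability for rewriting games with a regular winning condition, which resemble the game behind Proposition 1. The ingredient added here is the argument of Section 4.2, which handles $S$ arbitrary reusable lemmas at once.

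## 7 Conclusion and Future Work

Bounded clause space alone does not make lifted proof search tractable. With two clauses in memory and permission to reuse them, the existence of a proof is undecidable, and short proofs can simulate Extended Frege. An efficient extension of query-driven lifted reasoning therefore needs a further restriction, such as a bound on reuse or on the number of variables per line.

Three questions remain. First, our construction uses ternary predicates, and we do not know whether minimum space is computable when all predicates are unary. Second, the inapproximability exponent $1/2$ in Corollary 1 may not be optimal. Third, our hard instances use uninformative data. We do not know whether finitely many examples always suffice to learn the premises of a bounded-space proof when those premises may have arbitrarily many variables.
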